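# Stochastic Complexity of Singular Learning Machines without Hironaka's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical analysis is enough to determine the stochastic complexity of a singular learning machine. Watanabe showed that it equals $Sn+\lambda\log n-(m-1)\log\log n+O(1)$, where $-\lambda$ is the largest pole of a zeta function and $m$ is its order, and that (1) $\lambda\le d/2$ for a positive prior, while (2) $\lambda>d/2$ or $(\lambda,m)=(d/2,1)$ for Jeffreys' prior. We give a short proof that quotes no resolution theorem, b-function, preparation theorem, or limit theorem for empirical processes. The necessary coordinates are built from the implicit function theorem and explicit substitutions. We also state two regularity conditions that the original argument uses tacitly, and show that the theorem fails if they are simply omitted.

## 1 Introduction

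When the Fisher information matrix degenerates, Laplace's method no longer evaluates the Bayesian marginal likelihood. Watanabe [14,15] found the correct asymptotic form. By the main theorem of [14] we mean this form together with the comparison of two priors in Theorem 2 of that paper. The proof there rests on Hironaka's resolution of singularities [9] and on the b-function [10]. The later accounts [16,17] still begin from Hironaka's theorem. One can substitute an elementary local resolution, such as that of Bierstone and Milman [3], Sussmann [13], Greenblatt [6,7,8], or Collins, Greenleaf and Pramanik [4], but the difficulty then lies in the quoted result.

In this paper the geometric step is proved in full, in about a page. Its statement, Theorem 1 below, is a weak form of [7, Theorem 2.1], and several ingredients are borrowed. The double induction and the initial shift appear in [3,8], and the weighting of coefficients in [3]. Rescaling by the size of the roots and substituting powers go back to Newton and Puiseux; compare [11,12]. The factorization of the log likelihood ratio and the completion of the square are Watanabe's [15,16], and the Mellin argument is classical [1,2].

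The simplification has three sources. A single function of the coefficients replaces Newton polyhedra and the ordering of monomials. The squared norm of the log likelihood ratio is made monomial, which reduces the probabilistic step to a variance bound. Finally, Jeffreys' prior is handled by the identity $t\wedge t=0$, with no further blowing-up.

## 2 Stochastic Complexity

An analytic function is called *nontrivial* if it vanishes on no nonempty open set. Analyticity on a compact set means analyticity on a neighborhood of it. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$.

Let $\Omega\subset\mathbb R^d$ be open and let $\Theta=\{w\in\Omega;\ \pi_1(w)\ge0,\dots,\pi_l(w)\ge0\}$, where the $\pi_j$ are nontrivial analytic functions and $l=0$ is allowed. Consider densities $p(x|w)$, $w\in\Theta$, and a prior density $\varphi$ with compact support $W\subset\Theta$. The interior of $W$ is written $W^i$. The samples $X_1,\dots,X_n$ are independent, with a density $q$ of finite entropy $S$. We write $E$ for expectation under $q$ and $\|\cdot\|$ for the norm of $L^2(q)$. Put

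$$L(x,w)=\log\frac{q(x)}{p(x|w)},\qquad H(w)=E\,L(X,w),$$

$$F(n)=-E\log\int\prod_{i=1}^np(X_i|w)\,\varphi(w)\,dw,\qquad Z(n)=\int e^{-nH(w)}\varphi(w)\,dw .$$

The functional $f\mapsto-\log\int e^{-f}\varphi\,dw$ is concave, so Jensen's inequality gives

$$F(n)-Sn\le-\log Z(n). \tag{1}$$

Section 3 uses the standing assumption of [14], with the degenerate case of a trivial $H$ excluded.

**(A)** The function $L$ extends to an analytic map $\Omega\to L^2(q)$, $H$ is nontrivial, and $q=p(\cdot|w_0)$ for some $w_0\in W$.

The Fisher matrix $I_{ij}(w)=\int\partial_iL\,\partial_jL\;p(x|w)\,dx$ consists of moments under $p(\cdot|w)$, which (A) does not control. For Jeffreys' prior, and only there, we use the following condition. It is discussed in Section 5.

**(B)** For some $\epsilon>0$, $L$ is also analytic with respect to the norm

$$\|f\|_*=\sup\{\|f\|_{L^2(p(\cdot|w))};\ w\in W,\ H(w)\le\epsilon\}.$$

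In particular these densities vanish where $q$ does. Thus $\|\cdot\|$ is a norm on the Banach space defined by $\|\cdot\|_*$, and $\|\cdot\|\le\|\cdot\|_*$.

## 3 General Learning Machines

Let $Q=[0,1]^d$ and $u^\alpha=u_1^{\alpha_1}\cdots u_d^{\alpha_d}$, with integers $\alpha_i\ge0$. A real analytic function $f$ on $Q$ is *normal* if $|f|\asymp u^\alpha$ for some $\alpha$.

**Lemma 1** *(1) Let $f$ be an analytic map from $Q$ to a Banach space, and let $|f(u)|\le Cu^\alpha$ for some continuous norm $|\cdot|$. Then $f/u^\alpha$ is analytic on $Q$. In particular, a normal function is a monomial times an analytic function without zeros.*

*(2) If a product of analytic functions on $Q$ is normal, so is each factor.*

(Proof) If an analytic map vanishes on the face $u_i=0$, its power series at each point of that face is divisible by $u_i$. Suppose that $\alpha_i>0$. In (1), $f$ vanishes on this face. In (2), one of the factors does, by the identity theorem. Divide by $u_i$ and repeat until $\alpha=0$. (Q.E.D.)

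Let $f$ be analytic on $\Omega$. An *$f$-chart* consists of an analytic map $g:Q\to\Omega$ for which $f\circ g$ is normal, and a weight $\psi\ge0$ on $Q$ that is a smooth multiple of $\det g'$. A measure is *$f$-good* if it is a finite sum of images $g_*(\psi\,du)$ of $f$-charts. A compact set is *$f$-good* if Lebesgue measure on it is $f$-good, with charts mapping into the set. We use four rules.

**(a)** Good measures can be added, and multiplied by smooth nonnegative functions.

**(b)** An $f_1f_2$-good measure is $f_1$-good, by Lemma 1. On each chart $f_2$ has a constant sign in the open cube, so the measure can be restricted to $\{f_2\ge0\}$ by discarding charts.

**(c)** Let $G$ be analytic and let $\nu$ be $(f\circ G)$-good. If $\omega$ is a smooth multiple of $\det G'$ that is nonnegative on the images of the charts, then $G_*(\omega\nu)$ is $f$-good, by the chain rule. Hence we may change coordinates. Also, if $G$ is one-to-one with nonzero Jacobian inside an $(f\circ G)$-good box, the image of the box is $f$-good.

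**(d)** The change of variables $u_i\to u_i^N$ in a chart preserves its measure and multiplies all exponents by $N$.

**Theorem 1** *Let $f$ be a nontrivial analytic function on $\Omega$, and let $K\subset\Omega$ be compact. Then some $f$-good measure equals Lebesgue measure near $K$.*

(Proof) We use induction on $d$, the case $d=0$ being trivial. By (a) and a partition of unity, it is enough to treat one point, say the origin. Write $w=(v,y)\in\mathbb R^{d-1}\times\mathbb R$. By a second induction, on $k$, we prove the assertion for all functions

$$f=f_0(v)\,h(v,y),$$

where $f_0$ is nontrivial and $h(0,y)$ vanishes to order $k<\infty$ at $y=0$. After a linear change of coordinates, every $f$ has this form with $f_0=1$.

*Step 1: the scale $r$.* If $k\ge1$, the implicit function theorem solves $\partial_y^{k-1}h=0$ as $y=\theta(v)$. Shifting $y$ by $\theta(v)$, we may assume that $\partial_y^{k-1}h(v,0)=0$. After multiplying $h$ by a constant, we have $1\le\partial_y^kh/k!\le2$ on $V\times(-3\delta,3\delta)$, for a small ball $V$ and some $\delta>0$. Taylor's formula gives

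$$h=a_0(v,y)\,y^k+\sum_{i=2}^ka_i(v)\,y^{k-i},\qquad 1\le a_0\le2,\qquad a_2(0)=\dots=a_k(0)=0.$$

Put $N=2\cdot k!$ and

$$r(v)=\Big(\sum_{i=2}^ka_i(v)^{N/i}\Big)^{1/N},$$

and shrink $V$ until $2r\le\delta$. Since $|a_i|\le r^i$ and $\sum_{i\ge2}2^{-i}=1/2$,

$$\tfrac12|y|^k\le|h|\le\tfrac52|y|^k\qquad\text{whenever }|y|\ge2r(v). \tag{2}$$

If $r\equiv0$, as happens for $k\le1$, then $|f|\asymp|f_0(v)y^k|$. Products of charts for $f_0$ with the maps $y=\pm\delta z$, $0\le z\le1$, finish this case.

Otherwise $k\ge2$. Apply the theorem in dimension $d-1$ to the analytic function $f_0r^N$ at $0\in V$. Fix one of the resulting charts $(\gamma,\psi)$, and regard functions of $v=\gamma(u)$ as functions of $u\in Q'=[0,1]^{d-1}$. By Lemma 1 and (d), we may assume that $f_0$ and $r$ itself are analytic and normal, say $r\asymp u^\alpha$. Then the functions $b_i=a_i/r^i$ are analytic by Lemma 1, and $\sum_{i=2}^kb_i^{N/i}=1$.

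It suffices to prove that the set

$$\{(u,y);\ u\in Q',\ |y|\le2r(u)+\delta\}$$

is good for $f(\gamma(u),y)$. Indeed, applying (c) with $G=\gamma\times\mathrm{id}$ and $\omega=\psi$, and summing over the charts, then gives an $f$-good measure that equals Lebesgue measure near the origin. We cut this set along $|y|=2r$.

*Step 2: the part $|y|\le2r$.* Substitute $y=r(u)z$, with $(u,z)$ in the box $Q'\times[-2,2]$. Then $h=r^k\tilde h$, where

$$\tilde h=a_0(u,rz)\,z^k+\sum_{i=2}^kb_i(u)\,z^{k-i}.$$

At every point of the box, $\tilde h$ vanishes to order less than $k$ in $z$. At $z=0$ this holds because some $b_i(u)\ne0$. At $z\ne0$ it holds because $\partial_z^{k-1}\tilde h$ is zero at $z=0$ and has the positive derivative $(\partial_y^kh)(u,rz)$. Moreover $\tilde h\ne0$ at $z=\pm2$, since $|b_i|\le1$. As $k\ge2$, the second bracket in

$$\Big[f_0\,r^k\prod_ju_j(1-u_j)\Big]\cdot\Big[(4-z^2)\,\tilde h\Big]$$

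therefore has order less than $k$ in $z$ throughout the box. The first bracket depends on $u$ alone. The induction on $k$ and (a) give a good measure for this product that equals Lebesgue measure near the box. Rule (b) restricts it to the box, and (c) shows that the part $|y|\le2r$ is good.

*Step 3: the parts $|y|\ge2r$.* Substitute $y=\pm(2r(u)+\delta z)$, with $(u,z)\in Q$. By eq.(2),

$$|f|\asymp|f_0(u)|\,\max(u^\alpha,z)^k .$$

Put $\mu_0=1$ and $\mu_j=u_1^{\alpha_1}\cdots u_j^{\alpha_j}$. Up to null sets, $Q$ is the disjoint union of the following pieces, each parametrized by a unit cube.

- The piece $z\le u^\alpha$, on which the maximum is $u^\alpha$. Put $z=u^\alpha\tau$.
- For each $j$ with $\alpha_j>0$, the piece $\mu_j\le z\le\mu_{j-1}$, on which the maximum is $z$. Put $u_j=\sigma\tau$ and $z=\mu_{j-1}\tau^{\alpha_j}$.

Here $\sigma,\tau\in[0,1]$ and the other variables are unchanged. These monomial maps are one-to-one with nonzero Jacobian in the open cube, and they make $f$ normal. Hence both parts are good. (Q.E.D.)

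From now on assume (A). Let $A$ be a nontrivial analytic function on $\Omega$, equal to $1$ unless specified below. Apply Theorem 1 to $K=W$ and

$$f=H\cdot\|L\|^2\cdot A\cdot\pi_1\cdots\pi_l .$$

Restrict to $\Theta$ by (b), and use (d) with $N=2$. We obtain finitely many charts $g:Q\to\Theta$ such that

$$\int\Phi(w)\varphi(w)\,dw=\sum_g\int_Q\Phi(g(u))\,\varphi(g(u))\,\psi(u)\,du \tag{3}$$

for every nonnegative or integrable $\Phi$. By Lemma 1, on each chart $\sqrt{|A\circ g|}$ is analytic and

$$H(g(u))=a(u)\,u^\alpha,\qquad L(x,g(u))=u^s\,t(x,u), \tag{4}$$

where $a>0$ is analytic and $t:Q\to L^2(q)$ is analytic and nowhere zero.

**Lemma 2** *On each chart $H(g(u))\ge c\,u^{2s}$. Moreover, for all $n$,*

$$F(n)-Sn\ge-\log Z(n/2)-C. \tag{5}$$

(Proof) We have $\ell+e^{-\ell}-1\ge\frac13\min(\ell^2,1)$ for all real $\ell$. Since $Ee^{-L}\le1$ and $u^s\le1$,

$$H\ge E[L+e^{-L}-1]\ge\tfrac13u^{2s}\,E\min\{t(X,u)^2,1\}.$$

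The last expectation is continuous and positive on $Q$, which proves the first claim.

Put $\xi_n(u)=n^{-1/2}\sum_i\{t(X_i,u)-Et(X,u)\}$. Completing the square gives

$$\sum_iL(X_i,g(u))=nH+\sqrt n\,u^s\xi_n\ \ge\ \frac n2H-\frac{\xi_n^2}{2c}.$$

By eq.(3), it remains to bound $E\sup_Q\xi_n^2$ uniformly in $n$. Cover $Q$ by finitely many cubes $|u-u_0|_\infty\le\eta$ on which $t=\sum_\beta t_\beta(x)(u-u_0)^\beta$ with $\sum_\beta\|t_\beta\|\eta^{|\beta|}<\infty$. By Fubini's theorem these series represent $L/u^s$ for almost every $(x,u)$, which is all that the integrals require. The $\beta$-th coefficient of $\xi_n$ has mean zero and variance at most $\|t_\beta\|^2$. By Minkowski's inequality, on each small cube,

$$(E\sup\xi_n^2)^{1/2}\le\sum_\beta\|t_\beta\|\eta^{|\beta|}.$$

(Q.E.D.)

**Definition.** The prior is *admissible* if $\varphi=\chi\sqrt{|A|}$ on $\Theta$, where $\chi\ge0$ is smooth on $\Omega$ and $A$ is nontrivial and analytic. It is *positive* if $\varphi>0$ on $W^i$. It is *Jeffreys'* if $\varphi\propto\sqrt{\det I}$ on $W$.

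Every smooth prior is admissible. So is Jeffreys' prior on $W=\Theta$ when $\det I$ is analytic and nontrivial.

**Theorem 2** *Assume (A), and let the prior be admissible. Then $J(z)=\int H(w)^z\varphi(w)\,dw$ extends meromorphically to $\mathbb C$, and its poles are negative rational numbers of order at most $d$. If $-\lambda$ is the largest pole and $m$ is its order, then*

$$F(n)=Sn+\lambda\log n-(m-1)\log\log n+O(1). \tag{6}$$

*Put $\lambda=\infty$ if there is no pole. Suppose further that $w_0\in W^i$. Then $\lambda<\infty$ whenever $\chi(w_0)>0$, and the following hold.*

*(1) For a positive prior, $0<\lambda\le d/2$ and $1\le m\le d$. If in addition the model is regular, meaning that $w_0$ is the only zero of $H$ in $W$ and $I(w_0)$ is positive definite, then $(\lambda,m)=(d/2,1)$.*

*(2) For Jeffreys' prior, under (B), either $\lambda>d/2$ or $(\lambda,m)=(d/2,1)$.*

(Proof) By eqs.(3) and (4), $J(z)$ is a finite sum of integrals $\int_Qu^{\alpha z}\Psi\,du$, where $\Psi=a^z\,(\varphi\circ g)\,\psi$ is smooth in $u$ and entire in $z$. Apply the identity

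$$\int_0^1u^\beta\Psi\,du=\frac{\Psi(1)}{\beta+1}-\frac1{\beta+1}\int_0^1u^{\beta+1}\Psi'\,du$$

$M$ times in each variable. This continues the integral to the half-plane where $\alpha_i\operatorname{Re}z>-M$ for all $i$, with denominator $\prod_{i=1}^d(\alpha_iz+1)\cdots(\alpha_iz+M)$. As $M$ is arbitrary, the statement about the poles follows. The same formula shows that $J$ grows at most polynomially as $|\operatorname{Im}z|\to\infty$ in any vertical strip.

For small $\eta>0$ the integral $J(-\eta)$ converges. Mellin inversion of the exponential function and Fubini's theorem give

$$Z(n)=\frac1{2\pi i}\int_{\operatorname{Re}z=\eta}\Gamma(z)\,J(-z)\,n^{-z}\,dz .$$

Since $\Gamma$ decays exponentially in vertical strips, we may move the line just past $z=\lambda$. The new integral is $o(n^{-\lambda})$. The residue is $n^{-\lambda}$ times a polynomial in $\log n$, whose degree is exactly $m-1$ because $\Gamma(\lambda)\neq0$. Hence

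$$Z(n)\asymp n^{-\lambda}(\log n)^{m-1}\qquad(n\to\infty), \tag{7}$$

and eq.(6) follows from eqs.(1) and (5). If there is no pole, moving the line shows that $Z(n)$ decays faster than every power of $n$.

Now let $w_0\in W^i$ and $\chi(w_0)>0$. Since $w_0$ is a local minimum, $H\le C|w-w_0|^2$ near it. If $A$ vanishes to order $\kappa$ at $w_0$, rescaling gives

$$Z(n)\ge c\int_{|w-w_0|\le n^{-1/2}}\sqrt{|A|}\,dw\ \ge\ c'\,n^{-d/2-\kappa/4}$$

for large $n$. Thus $\lambda\le d/2+\kappa/4$.

(1) For a positive prior, $\chi(w_0)>0$ and $\kappa=0$, so $\lambda\le d/2$. In the regular case $\|L\|^2\ge c|w-w_0|^2$ on $W$. By Lemma 2, $H\ge c\|L\|^2$ on every chart. Hence also $Z(n)\le Cn^{-d/2}$, and eq.(7) gives $(\lambda,m)=(d/2,1)$.

(2) By eq.(7), it is enough to show that $Z(n)\le Cn^{-d/2}$. The region $H>\epsilon$ contributes at most $e^{-n\epsilon}$. Consider a chart, and points $u$ with $g(u)\in W$ and $H(g(u))\le\epsilon$. By (B) and Lemma 1, $t$ is analytic for $\|\cdot\|_*$. Therefore $t$ and $\partial_it$ are uniformly bounded in the Hilbert spaces $L^2(p(\cdot|g(u)))$.

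Write $y=u^s$. By the chain rule, $\sqrt{\det I(g(u))}\,|\det g'(u)|$ is the norm of the exterior product of the $d$ vectors

$$\partial_i(y\,t)=y\,\partial_it+(\partial_iy)\,t .$$

Since $t\wedge t=0$, the second summand occurs at most once in each nonzero term of the product. It follows that

$$\varphi(g(u))\,\psi(u)\le C\Big(y^d+\sum_{i=1}^dy^{d-1}\partial_iy\Big).$$

Multiply by $e^{-nH}\le e^{-cny^2}$ and integrate over $Q$. The first term is at most $Cn^{-d/2}$ pointwise. For each of the others, integrate in $u_i$ first:

$$\int_0^1e^{-cny^2}y^{d-1}\,\partial_iy\;du_i\le\int_0^\infty e^{-cny^2}y^{d-1}dy=Cn^{-d/2}.$$

Summing over the charts completes the proof. (Q.E.D.)

**Remark.** The comparison with $(d/2)\log n$ does not need admissibility. The same estimates give $F(n)-Sn\le(d/2)\log n+O(1)$ for every prior bounded below near $w_0\in W^i$. Under (B) they give the reverse inequality for Jeffreys' prior on any compact $W$.

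## 4 Three-Layer Perceptron

The applications in [14] can also be obtained without blowing-up, by measuring boxes. Let $x\in\mathbb R^M$ have a fixed density with finite second moments. Given $x$, let $y\in\mathbb R^N$ be normal with covariance $\sigma^2$ times the identity and mean

$$f(x,w)=\sum_{j=1}^Ka_j\tanh(b_j\cdot x+c_j),$$

so that $d=K(M+N+1)$. The true distribution has the same form with mean $f^*(x)$. Thus $H=E|f-f^*|^2/(2\sigma^2)$.

**Theorem 3** *Let all weights of the last $K-k$ units vanish at $w^*$, and let the prior be bounded below by a positive constant near $w^*$. Put $E_k=E|f(X,w^*)-f^*(X)|^2$ and*

$$\lambda(k)=\tfrac12\{k(M+N+1)+(K-k)\min(M+1,N)\}.$$

*Then $F(n)-Sn\le nE_k/\sigma^2+\lambda(k)\log n+O(1)$. In particular, $\lambda\le\lambda(k)$ in eq.(6) when $E_k=0$.*

(Proof) Keep the first $k$ units within $n^{-1/2}$ of their values at $w^*$. In each other unit, bound by $n^{-1/2}$ whichever of $a_j$ and $(b_j,c_j)$ has fewer coordinates, and keep the other in a fixed small ball. This set has prior mass at least $cn^{-\lambda(k)}$, and $H\le E_k/\sigma^2+C/n$ on it. Apply eq.(1). (Q.E.D.)

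**Theorem 4** *Assume (A), and use Jeffreys' prior on $W=\Theta$. Suppose that at a true parameter $w_0\in W^i$ all $b_j$ are nonzero and the $(b_j,c_j)$ are distinct up to sign. Any number of the $a_j$ may vanish. Then $(\lambda,m)=(d/2,1)$.*

(Proof) The function $L$ is affine in $y$. On such functions the norms of $L^2(p(\cdot|w))$, $w\in W$, are uniformly equivalent, because $f$ is bounded. Hence (B) holds. The coefficient of $y$ shows that $f$ is analytic in $L^2$, so $I$ is analytic. By Theorem 2 (2), it remains to show that $Z(n)\ge cn^{-d/2}$.

At $w_0$ the functions $\tanh$, $\tanh'$ and $x_l\tanh'$, with arguments $b_j\cdot x+c_j$, are linearly independent (compare [5]). To see this, restrict a nontrivial relation to a generic line, on which the arguments are $\beta_j\tau+\gamma_j$. Among the units that occur, take one with the largest $|\beta_j|$. Its contribution has a pole at $\beta_j\tau+\gamma_j=i\pi/2$, and no other unit has a pole there. This is a contradiction.

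Consequently $\sqrt{\det I}\ge c\prod_j|a_j|^{M+1}$ near $w_0$. Put $\eta=n^{-1/2}$. For a unit with $a_j=0$ at $w_0$, take $|a_j|\le\eta$ and keep $(b_j,c_j)$ in a fixed small neighborhood. For every other unit, keep all weights within $\eta$ of their true values. Then $H\le C/n$, and each unit contributes a factor of at least $c\eta^{M+N+1}$ to the prior mass. (Q.E.D.)

Theorem 5 of [14] is stated without a condition on the units, but one is needed. For $K=M=N=1$ and a nonzero constant $f^*$, we have $H\asymp b^2+(a\tanh c-f^*)^2$ and $\sqrt{\det I}=O(b^2)$, so that $\lambda\ge2>d/2$.

## 5 Discussion

The closest proofs of Theorem 1 are those of [3] and [8], which begin with the same shift. In [3] the weighted coefficients are made into monomials ordered by divisibility, and a further induction lowers their exponents by successive blowings-up. In [8] a neighborhood is divided according to the faces of a Newton polyhedron, the vertex monomials are ordered by nested inductions, and partitions of unity are adapted to the pieces. Here only $f_0r^N$ is made normal. One rescaling then lowers the order, and the remaining charts are written down explicitly. Two freedoms make this possible: an integral can be cut into closed cubes, and the Jacobian can be left inside a smooth weight. The charts do not form a resolution manifold, and Theorem 2 does not require one.

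Admissibility and (B) are not spelled out in [14]. Its continuation of $J$ needs some regularity of the prior. For example, if $d=1$, $H=w^2$ and $\varphi\asymp\sqrt{\log(1/|w|)}$ near $0$, then eq.(6) would force $m=3/2$.

Similarly, the determinant estimate in eq.(3) of [14] needs bounded moments of $t$ and its derivatives under $p(\cdot|w)$. This is our only use of (B), and [16] assumes an integrability condition of the same kind. The following example shows that (A) alone is insufficient.

Let $W=[-1,1]$ and $w_0=0$. Draw $x_1\ge1$ with density $5x_1^{-6}$, then $x_2\sim N(wx_1,1)$, and then $x_3\sim N(w\zeta,1)$. Here $\zeta=x_1^{11/4}$ if $\sqrt{x_1}\le|x_2|\le2\sqrt{x_1}$, and $\zeta=0$ otherwise. Under $q$, the variable $\zeta$ has all moments and $x_1$ has a fourth moment. Hence

$$L=\tfrac12w^2(x_1^2+\zeta^2)-w(x_1x_2+\zeta x_3)$$

satisfies (A), and $H=Cw^2$. On the other hand,

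$$I(w)=Ex_1^2+5\int_1^\infty x_1^{-1/2}\,P_w(\zeta\ne0\mid x_1)\,dx_1 .$$

The probability is bounded below when $2\le w^2x_1\le3$, and it is at most $2e^{-x_1/8}$ unless $1/4\le w^2x_1\le9$. Therefore $I(w)\asymp1/|w|$ for $w\ne0$. By eqs.(1) and (5), Jeffreys' prior gives $F(n)-Sn=\frac14\log n+O(1)$, although $d/2=1/2$.

## 6 Conclusion

Watanabe's expansion of the stochastic complexity, including the rationality of $\lambda$ and its identification with a pole of the zeta function, has been proved without quoting resolution of singularities. The two priors differ for elementary reasons.

(1) A positive prior gives mass at least $cn^{-d/2}$ to a ball on which $H=O(1/n)$.

(2) Jeffreys' prior gives $Z(n)\le Cn^{-d/2}$, because the large parts of the $d$ derivatives of $L$ all point in one direction.
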